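# Degrees of Freedom of Conditional Value-at-Risk Robust Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional value-at-risk (CVaR) robust portfolio minimizes the average of the $k$ largest variances given by $M$ estimates of the covariance matrix. We study its finite-sample distribution when the estimates are independent Wishart matrices with a common mean. Suppose that the constraints are linear equations leaving $p$ weights free, and that any $k$ estimates together have at least $p+2$ degrees of freedom. We show that the estimation error of the robust portfolio is distributed as that of the sample average portfolio times an independent factor between $1$ and $\sqrt{M/k}$. We also show that the standardized optimal value plus an independent $\chi^2_p$ variable is within Wasserstein distance $(p-1)(p+2)/(8k)$ of the sum of the $k$ largest of $M$ independent chi-square variables. The two laws coincide when $p=1$, and a one-sided comparison holds under general convex constraints. Both results follow from exact identities for the distance, in an arbitrary norm, from a Gaussian vector to a random subspace.

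**Keywords:** Robust optimization, conditional value-at-risk, portfolio optimization, Wishart distribution, Cochran's theorem

## 1. Introduction

For normal returns and equality constraints, the sampling error of the classical minimum-variance portfolio is completely understood. The weights have a multivariate $t$ distribution. The in-sample variance is a scaled chi-square variable that loses one degree of freedom per free weight. These facts measure the optimizer's curse exactly, and they rest on the theorem of Cochran (1934) on quadratic forms.

Mitchell & Nguyen (preprint) propose a robust alternative. They generate $M$ covariance scenarios, in one version from a Wishart distribution, and minimize the average variance over the $k$ scenarios that are worst for the chosen portfolio. They call this objective the discrete CVaR (DCVaR). The choice $k=M$ is the sample average approximation (SAA). For $k<M$ the objective is a maximum of $\binom Mk$ quadratic forms, and Cochran's theorem no longer applies.

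We ask how many degrees of freedom this robust problem consumes, and what the distribution of its solution is. One might expect the count to depend heavily on $k$, since the portfolio also determines which scenarios are kept. We find that the first free weight costs exactly one degree of freedom for every $k$. Each further weight costs between $k/M$ and one. We also find that, under equality constraints, robustness multiplies the SAA estimation error by an independent bounded factor.

The reason is not specific to portfolios. Minimizing a norm along one Gaussian direction changes its Laplace transform in an explicit way, which involves only the length of the gradient. The norm behind the DCVaR objective has a gradient of length one almost everywhere, as the Euclidean norm does.

### 1.1. Literature

For $k=M$, exact distributions are given by Okhrin & Schmid (2006), Kan & Smith (2008) and Bodnar et al. (2019). They use the closed form of the optimal weights, which is unavailable for $k<M$. CVaR robustness with respect to the mean return appears in Zhu et al. (2009).

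Large-sample results for robust problems are developed by Gotoh et al. (2021) and Blanchet & Shapiro (2023). Ito et al. (2018) and Iyengar et al. (2023) correct the bias of data-driven optimal values. Tsang & Shehadeh (2024) study how this bias varies with the degree of conservatism. We know of no finite-sample distribution theory for the DCVaR robust portfolio.

Our problem is also a regression with Gaussian design and a non-Euclidean loss. El Karoui et al. (2013) and Thrampoulidis et al. (2018) describe such estimators in high-dimensional limits. Non-asymptotic estimates usually come from the comparison inequality of Gordon (1988); see Amelunxen & Lotz (2014) and Han & Ren (2022). Combined with Gaussian concentration, that method locates the minimal norm up to an error of constant order. The error in the squared norm then has the order of the norm itself, which hides a loss of $p$ degrees of freedom unless $p$ is large. Exact formulas are available for cones (Amelunxen et al. (2014)), whereas the sublevel sets of a norm are bounded.

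Our proof borrows two classical ideas. The first is the total variation argument behind Rice's formula (Azaïs & Wschebor (2009)). The second is the reduction of an estimator to its radial part by rotation invariance, as in El Karoui et al. (2013). The identity for means in Theorem 5(i) can also be derived from the planar area formula $\frac12\int(h^2-h'^2)$ for a support function $h$. It is related to the rotational Crofton formulas of Jensen & Rataj (2008). Our claim of novelty concerns the distributional statements.

### 1.2. Summary of main contributions

The first three items assume the Wishart model of Section 2.1.

- We extend Cochran's decomposition to the DCVaR robust optimal value. Under equality constraints, it is exact for one free weight and has an explicit error otherwise. One side holds for every convex feasible set (Theorem 1).
- Under equality constraints, we factor the estimation error of the robust portfolio exactly, in every dimension (Theorem 2).
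- We deduce how $k$ affects the out-of-sample loss and the sign of the in-sample bias (Propositions 3 and 4).
- We prove the underlying identities for every norm, with Gaussian design and noise. One of the resulting inequalities holds without convexity (Theorem 5 and Proposition 6).

Section 2 treats the portfolio problem, Section 3 the choice of $k$, and Section 4 general norms. Section 5 concludes. The longer proofs are in the appendices.

### 1.3. Notations

The Euclidean norm is $|\cdot|$. We write $A\preceq B$ if $\mathbb P(A>t)\le\mathbb P(B>t)$ for all $t$. This order is preserved by adding independent variables and by weak limits. The Wasserstein distance $W_1(A,B)=\int|\mathbb P(A>t)-\mathbb P(B>t)|\,dt$ equals $\mathbb EB-\mathbb EA$ when $A\preceq B$.

The symbols $\gamma,\gamma',\gamma_j$ denote standard normal variables, $\Gamma$ a standard normal vector in $\mathbb R^p$, and $\chi^2_\nu$ a chi-square variable. In each formula, these are independent of one another and of everything else.

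## 2. Distribution of the DCVaR robust portfolio

### 2.1. Problem setup

Let $\Sigma$ be a positive definite $d\times d$ matrix. The scenarios are

$$\Sigma_m=\tfrac1n\,\Sigma^{1/2}Z_m^\top Z_m\Sigma^{1/2},\qquad m=1,\dots,M,$$

where the $Z_m$ are independent $n\times d$ standard Gaussian matrices. For example, $\Sigma_m$ may be the sample covariance of $n+1$ normal returns. Let $\mathcal X$ be a closed convex subset of $\{x:1^\top x=1\}$ of dimension $p\ge1$. It is *affine* when all constraints are linear equations. Define

$$v^*=\min_{x\in\mathcal X}x^\top\Sigma x,\qquad v_k=\min_{x\in\mathcal X}\ \max_{|S|=k}\ \frac1k\sum_{m\in S}x^\top\Sigma_mx, \tag{1}$$

with minimizers $x^*$ and $\hat x_k$. Throughout Sections 2 and 3 we assume $1\le k\le M$ and $nk\ge p+2$. We put $N=nM$ and $\beta=1-k/M$.

Let $T_k$ be the sum of the $k$ largest of $M$ independent $\chi^2_n$ variables. This is the law of $nk/v^*$ times the robust objective at $x^*$. Our error terms are

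$$\epsilon_0=0,\qquad \epsilon_j=\min\Big\{\beta,\frac{j+1}{4k}\Big\}\quad(j\ge1),$$

$$\eta_p=\sum_{j=0}^{p-1}\epsilon_j\le\min\Big\{(p-1)\beta,\ \frac{(p-1)(p+2)}{8k}\Big\}.$$

### 2.2. The optimal value

**Theorem 1.** *Let $Q=nk\,v_k/v^*$ in the model of Section 2.1.*

*(i) For every $\mathcal X$, we have $T_k\preceq Q+\chi^2_p$.*

*(ii) If $\mathcal X$ is affine, then also $Q+\sum_{j=0}^{p-1}(1-\epsilon_j)\gamma_j^2\preceq T_k$. Consequently,*

$$0\le \mathbb EQ-(\mathbb ET_k-p)=W_1\big(Q+\chi^2_p,\ T_k\big)\le\eta_p. \tag{2}$$

*(iii) If $\mathcal X$ is affine, and $p=1$ or $k=M$, then $Q+\chi^2_p\overset d=T_k$.*

The case $k=M$ is Cochran's theorem. For $p=1$, part (iii) determines the law of $Q$ through

$$\mathbb Ee^{-sQ}=\sqrt{1+2s}\;\mathbb Ee^{-sT_k}.$$

The error in (2) does not grow with $n$. Consider the dimensions used by Mitchell & Nguyen: 30 stocks, $M=500$ and $k=450$. With only the budget constraint, $\eta_{29}<1/4$. For $n=119$, the mean of $Q$ exceeds 53,000 and is determined to within a quarter of a unit.

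Their full problem also prohibits short sales and imposes a DCVaR constraint on the mean return. These constraints define a polytope. If the mean scenarios are independent of the $\Sigma_m$, as for normal data sets, part (i) applies conditionally on that polytope when it is nonempty. Here $v^*$ is the least true variance over the polytope.

### 2.3. The optimal weights

Let $R_k=\hat x_k^\top\Sigma\hat x_k/v^*-1$ be the relative out-of-sample excess variance.

**Theorem 2.** *In the model of Section 2.1, let $\mathcal X$ be affine. Then $\hat x_k$ is almost surely unique. There is a random variable $\kappa$, independent of $\hat x_M$ and with law depending only on $(n,M,k,p)$, such that*

$$\hat x_k-x^*\overset d=\kappa\,(\hat x_M-x^*),\qquad 1\le\kappa\le\sqrt{M/k}. \tag{3}$$

*For $p=1$, we have $\kappa^2\overset d=T_M/T_k$, with both sums formed from the same $M$ variables. For every $p$, we have $R_k\overset d=\kappa^2\chi^2_p/\chi^2_{N-p+1}$ and*

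$$(1-\epsilon_{p-1})\,p\,\mathbb E[1/T_k]\ \le\ \mathbb ER_k\ \le\ \frac{nk-2}{nk-p-1}\;p\,\mathbb E[1/T_k]. \tag{4}$$

The range in (3) cannot be narrowed in general. We have $\kappa=1$ when $k=M$, and $\kappa^2\to M/k$ when $p=1$ and $n\to\infty$. In that limit, dropping the best scenarios costs as much as dropping the same number at random. In the numerical example above, the two bounds in (4) differ by less than $1.7\%$.

The theorem also covers inequality constraints that are rarely active. Suppose that $\mathcal X$ contains every point $x$ of its affine hull with $(x-x^*)^\top\Sigma(x-x^*)\le r^2v^*$, for some $r>0$. Then the robust portfolios over $\mathcal X$ and over its affine hull coincide, except with probability at most $\mathbb P(\chi^2_p/\chi^2_{N-p+1}>r^2k/M)$.

## 3. Choice of $k$

### 3.1. Out-of-sample performance

**Proposition 3.** *If $\mathcal X$ is affine and $f:\mathbb R^d\to[0,\infty)$ is convex, then*

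$$f(x^*)\le\mathbb Ef(\hat x_M)\le\mathbb Ef(\hat x_k)\le\mathbb Ef\big(x^*+\sqrt{M/k}\,(\hat x_M-x^*)\big).$$

*Proof.* The law of $\hat x_M-x^*$ is symmetric (Appendix B). Hence $t\mapsto\mathbb Ef(x^*+t(\hat x_M-x^*))$ is convex and even, and therefore nondecreasing on $[0,\infty)$. Condition on $\kappa$ in (3). □

The first two inequalities are in line with the classical optimality of least squares among equivariant estimators. The third limits the price of robustness.

When scenarios are simulated around a historical covariance estimate, that estimate plays the role of $\Sigma$, and $x^*$ is the ordinary plug-in portfolio. We may take $f$ to be the variance under the actual distribution of future returns. Under equality constraints, no choice of $k$ then improves on the plug-in portfolio in expectation.

### 3.2. In-sample bias

Put $D_k=\mathbb ET_k-nk$. The next statement is immediate from Theorem 1.

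**Proposition 4.** *If $p\le D_k$, then $\mathbb Ev_k\ge v^*$ for every $\Sigma$ and every $\mathcal X$ of dimension $p$. If $\mathcal X$ is affine and $p-\eta_p>D_k$, then $\mathbb Ev_k<v^*$.*

Proposition 6 of Mitchell & Nguyen asserts that $\mathbb Ev_k\ge v^*$ whenever $k<M$. Its proof treats the optimizer as independent of the sample, and the assertion needs a restriction on the dimension.

To see this, note that $D_{M-1}$ is the expected maximum of $M$ copies of $n-\chi^2_n$. Since $\mathbb Ee^{t(n-\chi^2_n)}\le e^{nt^2}$ for $t\ge0$, we get $D_{M-1}\le2\sqrt{n\log M}$. For $n=119$ and $M=500$, this is below $54.4$. With 56 assets and only the budget constraint, $p-\eta_p>54.8$, so $\mathbb Ev_{M-1}<v^*$.

## 4. General norms

We now leave the portfolio setting. A *gauge* with constants $0<\ell\le L$ is a convex, positively homogeneous function $\phi$ with $\ell|z|\le\phi(z)\le L|z|$. Every norm is a gauge.

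Let $1\le p<N$. Let $e,g_1,\dots,g_p$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $G=(g_1,\dots,g_p)$. Write $V_j$ for the span of $g_1,\dots,g_j$ and $P_j$ for the orthogonal projector onto $V_j^\perp$. Define

$$\phi_j(z)=\inf_{v\in V_j}\phi(z+v),\qquad Y_j=\phi_j(e)^2,\qquad \sigma_j=|\nabla\phi_j(e)|. \tag{5}$$

The gradient exists almost surely. Note that $Y_0=\phi(e)^2$ and $Y_p=\inf_w\phi(e+Gw)^2$.

**Theorem 5.** *Let $\phi$ be a gauge on $\mathbb R^N$ with constants $\ell$ and $L$. Then $\ell\le\sigma_j\le L$ almost surely for $j<p$, and the following hold.*

*(i) For $s\ge0$ and $0\le j<p$,*

$$\mathbb Ee^{-sY_{j+1}}=\mathbb E\Big[\sqrt{1+2s\sigma_j^2}\;e^{-sY_j}\Big].$$

*In particular, $\mathbb EY_p=\mathbb EY_0-\sum_{j<p}\mathbb E\sigma_j^2$.*

*(ii) If $c_j>0$ are constants with $\sigma_j\ge c_j$ almost surely, then*

$$Y_p+\sum_{j<p}c_j^2\gamma_j^2\ \preceq\ Y_0\ \preceq\ Y_p+L^2\chi^2_p.$$

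*(iii) The minimizer $\hat w$ of $\phi(e+Gw)$ is almost surely unique, and*

$$\hat w\overset d=\frac{\sigma_{p-1}}{\sqrt{Y_{p-1}}}\,\Gamma\overset d=\kappa\,\frac{\Gamma}{\sqrt{\chi^2_{N-p+1}}},\qquad\text{where}\quad \kappa=\frac{\sigma_{p-1}|P_{p-1}e|}{\sqrt{Y_{p-1}}}\in[1,L/\ell].$$

The vector $\Gamma/\sqrt{\chi^2_{N-p+1}}$ has the law of the least squares error. So with Gaussian design and noise, the error of every minimum-norm regression estimator is an independent multiple of the least squares error in law. This includes least absolute deviations and Chebyshev regression.

The upper bound on the number of degrees of freedom does not need convexity.

**Proposition 6.** *Let $\phi:\mathbb R^N\to[0,\infty)$ be positively homogeneous and $L$-Lipschitz, and let $1\le p<N$. Then $Y_0\preceq Y_p+L^2\chi^2_p$. In particular, $\mathbb EY_p\ge\mathbb EY_0-L^2p$.*

We note two consequences. First, consider a weighted sum of the ordered scenario variances, with weights in $[0,1]$. It is the square of a 1-Lipschitz homogeneous function, so Step 1 of Appendix A extends Theorem 1(i) to it. The same weighted sum of ordered chi-square variables replaces $T_k$. This covers the nonconvex value-at-risk objective.

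Second, let $K$ be a compact convex set that contains the origin and lies in the centered ball of radius $L$. Take $\phi$ to be its support function $h_K$. By the minimax theorem, $\phi_p=h_{K\cap V_p^\perp}$. Hence a uniformly random subspace $E$ of codimension $p$ satisfies

$$\mathbb E\,h_{K\cap E}(e)^2\ \ge\ \mathbb E\,h_K(e)^2-pL^2.$$

There is no error term, and equality holds for the ball.

## 5. Conclusions

With Wishart scenarios and equality constraints, the DCVaR robust portfolio retains much of the classical sampling theory. Its optimal value loses between $p-\eta_p$ and $p$ degrees of freedom in the mean. Its estimation error is the SAA error multiplied, in law, by an independent factor of at most $(1-\beta)^{-1/2}$.

For $p\ge2$ and $k<M$, we have exact recursions and two-sided bounds, but no closed form for the law of $Q$ or $\kappa$. When inequality constraints are often active, we have only the one-sided bound on the value. Bootstrap and factor-model scenarios are not covered.

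## References

Amelunxen, D., & Lotz, M. (2014). Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016.

Amelunxen, D., Lotz, M., McCoy, M. B., & Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

Azaïs, J.-M., & Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Blanchet, J., & Shapiro, A. (2023). Statistical limit theorems in distributionally robust optimization. *Proceedings of the Winter Simulation Conference*.

Bodnar, T., Dette, H., Parolya, N., & Thorsén, E. (2019). Sampling distributions of optimal portfolio weights and characteristics in low and large dimensions. arXiv:1908.04243.

Cochran, W. G. (1934). The distribution of quadratic forms in a normal system, with applications to the analysis of covariance. *Proceedings of the Cambridge Philosophical Society*, 30, 178–191.

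El Karoui, N., Bean, D., Bickel, P. J., Lim, C., & Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317, 84–106.

Gotoh, J., Kim, M. J., & Lim, A. E. B. (2021). Calibration of distributionally robust empirical optimization models. *Operations Research*, 69, 1630–1650.

Han, Q., & Ren, H. (2022). Gaussian random projections of convex cones: Approximate kinematic formulae and applications. arXiv:2212.05545.

Ito, S., Yabe, A., & Fujimaki, R. (2018). Unbiased objective estimation in predictive optimization. *Proceedings of the International Conference on Machine Learning*.

Iyengar, G., Lam, H., & Wang, T. (2023). Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. Preprint.

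Jensen, E. B. V., & Rataj, J. (2008). A rotational integral formula for intrinsic volumes. *Advances in Applied Mathematics*, 41, 530–560.

Kan, R., & Smith, D. R. (2008). The distribution of the sample minimum-variance frontier. *Management Science*, 54, 1364–1380.

Mitchell, D., & Nguyen, P. A. Conditional value-at-risk robust optimization. Preprint.

Okhrin, Y., & Schmid, W. (2006). Distributional properties of portfolio weights. *Journal of Econometrics*, 134, 235–256.

Thrampoulidis, C., Abbasi, E., & Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, 64, 5592–5628.

Tsang, M. Y., & Shehadeh, K. S. (2024). On the trade-off between distributional belief and ambiguity: Conservatism, finite-sample guarantees, and asymptotic properties. Preprint, Optimization Online.

Zhu, L., Coleman, T. F., & Li, Y. (2009). Min-max robust and CVaR robust mean-variance portfolios. *Journal of Risk*, 11(3).

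## Appendix A. Proof of Theorem 1

Appendices A and B use Theorem 5, which is proved independently in Appendix C.

*Step 1: reduction to a norm.* Split $z\in\mathbb R^N$ into blocks $z_1,\dots,z_M\in\mathbb R^n$, and set

$$\phi(z)=\max_{|S|=k}\Big(\sum_{m\in S}|z_m|^2\Big)^{1/2}.$$

This is a norm with constants $\ell=\sqrt{k/M}$ and $L=1$. Stack the $Z_m$ into an $N\times d$ matrix $Z$. The robust objective in (1) is then $\phi(Z\Sigma^{1/2}x)^2/(nk)$.

The linear span of $\mathcal X$ has dimension $p+1$. Choose a basis $b_0=x^*/\sqrt{v^*},b_1,\dots,b_p$ of this span that is orthonormal for the inner product $x^\top\Sigma x'$. Put $B=(b_1,\dots,b_p)$. The vectors $e=Z\Sigma^{1/2}b_0$ and $g_j=Z\Sigma^{1/2}b_j$ are independent standard Gaussian vectors, and $Y_0\overset d=T_k$.

Optimality of $x^*$ gives $x^\top\Sigma x^*\ge v^*$ for $x\in\mathcal X$. Thus every $x\in\mathcal X$ has the form $t\sqrt{v^*}(b_0+Bw)$ with $t\ge1$. Its robust objective is $t^2v^*\phi(e+Gw)^2/(nk)$, so $Q\ge Y_p$. Part (i) now follows from Theorem 5(ii).

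If $\mathcal X$ is affine, then $\mathcal X-x^*$ is orthogonal to $x^*$ in this inner product. Hence $\mathcal X=x^*+\sqrt{v^*}B\mathbb R^p$, and

$$Q=Y_p,\qquad \hat x_k=x^*+\sqrt{v^*}B\hat w,\qquad R_k=|\hat w|^2. \tag{A.1}$$

*Step 2: the gradient.* We claim that, almost surely,

$$\sigma_j^2\ge1-\epsilon_j,\qquad 0\le j<p. \tag{A.2}$$

Theorem 5 already gives $\sigma_j^2\ge\ell^2=1-\beta$. For the other bound, let $\hat z$ minimize $\phi$ on $e+V_j$. Put $q_m=|\hat z_m|^2$, and let $\lambda$ be the $k$-th largest of the $q_m$. Consider the vectors $y\in[0,1]^M$ such that

$$\sum_my_m=k,\qquad y_m=1\text{ if }q_m>\lambda,\qquad y_m=0\text{ if }q_m<\lambda,\qquad (y_m\hat z_m)_{m}\perp V_j.$$

At a minimizer of a maximum of smooth convex functions, a convex combination of the active gradients vanishes. So this polytope is nonempty. Choose a vertex $y$. Apart from coordinates fixed at $0$ or $1$, there are $j+1$ equations. Hence at most $j+1$ coordinates of $y$ are fractional, and each of these has $q_m=\lambda$.

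Note that $\sum_my_mq_m=Y_j$, and that $\sum_my_m|z_m|^2\le\phi(z)^2$ for every $z$. Put $u=(y_m\hat z_m)_m/\sqrt{Y_j}$. The Cauchy–Schwarz inequality gives $\langle u,z\rangle\le\phi(z)$ for all $z$. Since $u\perp V_j$, it follows that $\langle u,z\rangle\le\phi_j(z)$, with equality at $z=e$. Thus $u$ is a subgradient of $\phi_j$ at $e$, and almost surely it is the gradient. Using $Y_j\ge k\lambda$, we obtain

$$1-\sigma_j^2=\frac{\sum_my_m(1-y_m)q_m}{Y_j}\le\frac{(j+1)\lambda}{4Y_j}\le\frac{j+1}{4k}.$$

For $j=0$, a single fractional coordinate is impossible because $\sum_my_m$ is an integer. So $\sigma_0=1$, and (A.2) is proved.

*Step 3: conclusion.* Theorem 5(ii), with $c_j^2=1-\epsilon_j$, gives the stochastic order in part (ii). Taking expectations in the two orders gives (2). If $p=1$ or $k=M$, then $\eta_p=0$, which proves part (iii). □

## Appendix B. Proof of Theorem 2

Apply Theorem 5(iii) to the norm of Appendix A. For $k=M$ this norm is Euclidean and $\kappa=1$. By (A.1),

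$$\hat x_M-x^*\overset d=\sqrt{v^*}\,B\Gamma\big/\sqrt{\chi^2_{N-p+1}}.$$

For general $k$, the same vector is multiplied by an independent $\kappa\in[1,\sqrt{M/k}]$. This proves uniqueness, (3), and the law of $R_k$. If $p=1$, then $\sigma_0=1$ and $\kappa^2=|e|^2/\phi(e)^2\overset d=T_M/T_k$.

Theorem 5(iii) also gives

$$\mathbb ER_k=p\,\mathbb E[\sigma_{p-1}^2/Y_{p-1}].$$

The lower bound in (4) follows from (A.2) and $Y_{p-1}\le Y_0$.

For the upper bound, let $S$ index the $k$ largest blocks of $e$. This set is independent of $G$. Keeping only these blocks shows that $Y_{p-1}$ is at least the squared Euclidean distance from $e_S\in\mathbb R^{nk}$ to the span of $p-1$ independent Gaussian vectors. That squared distance equals $Y_0U$, where

$$U\sim\mathrm{Beta}\Big(\frac{nk-p+1}2,\frac{p-1}2\Big)$$

is independent of $e$, and $U=1$ if $p=1$. Since $\mathbb E[1/U]=(nk-2)/(nk-p-1)$ and $\sigma_{p-1}\le1$, the upper bound follows. □

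## Appendix C. Proof of Theorem 5

We first treat one variable. Let $\psi$ be a gauge with constants $\ell,L$ on a Euclidean space of dimension at least two. Let $e,g$ be independent standard Gaussian vectors in that space. Put

$$q(w)=\psi(e+wg)^2,\qquad Y=\min_{w\in\mathbb R}q(w),\qquad X=\psi(e),\qquad \sigma=|\nabla\psi(e)|.$$

Sublinearity makes $\psi$ $L$-Lipschitz, so $\sigma\le L$. Euler's identity $\langle\nabla\psi(z),z\rangle=\psi(z)$ gives $\sigma\ge\ell$.

*Step 1: the law at a fixed point.* Fix $w$ and let $\rho=\sqrt{1+w^2}$. The vectors $z=(e+wg)/\rho$ and $z'=(g-we)/\rho$ are independent standard Gaussian vectors, and $g=(wz+z')/\rho$. Almost surely $\psi$ is differentiable at $z$. Homogeneity and Euler's identity give

$$q(w)=\rho^2\psi(z)^2,\qquad q'(w)=2\psi(z)\big(w\psi(z)+\langle\nabla\psi(z),z'\rangle\big).$$

Conditioning on $z$, we find

$$\big(q(w),q'(w)\big)\overset d=\big((1+w^2)X^2,\ 2X(wX+\sigma\gamma)\big). \tag{C.1}$$

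*Step 2: total variation.* Let $F$ be continuously differentiable and nonincreasing on $[0,\infty)$, with $F(\infty)=0$. Almost surely, $q$ is convex and tends to infinity in both directions. Thus $F\circ q$ is locally Lipschitz, rises from $0$ to $F(Y)$, and falls back to $0$. Therefore

$$2F(Y)=\int_{\mathbb R}(-F')(q(w))\,|q'(w)|\,dw. \tag{C.2}$$

For constants $a\ge0$, define $m_a(u)=\mathbb E|u+a\gamma|$. This is convex and even in $a$, and hence nondecreasing in $a\ge0$. Take expectations in (C.2), apply Tonelli's theorem and (C.1), and substitute $u=wX$. The result is

$$\mathbb EF(Y)=\mathbb E\int_{\mathbb R}(-F')(X^2+u^2)\,m_\sigma(u)\,du. \tag{C.3}$$

*Step 3: the Laplace transform.* For $s>0$,

$$\int_{\mathbb R}s\,e^{-su^2}m_a(u)\,du=\sqrt{\pi s}\;\mathbb E\Big|\frac{\gamma'}{\sqrt{2s}}+a\gamma\Big|=\sqrt{1+2sa^2}. \tag{C.4}$$

Taking $F(y)=e^{-sy}$ in (C.3) gives

$$\mathbb Ee^{-sY}=\mathbb E\big[\sqrt{1+2s\sigma^2}\,e^{-sX^2}\big]. \tag{C.5}$$

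We may differentiate at $s=0$, since $\sigma\le L$ and $Y\le X^2$ is integrable. This yields $\mathbb EY=\mathbb EX^2-\mathbb E\sigma^2$.

*Step 4: stochastic order.* Fix $c>0$. Let $\nu_a$ be the image of the measure $m_a(u)\,du\otimes\mathbb P(\gamma'\in\cdot)$ under the map $(u,\gamma')\mapsto u^2+c^2\gamma'^2$. The measures $\nu_a$ increase with $a$. By (C.4), the Laplace transform of $\nu_c$ is

$$\frac{\sqrt{1+2sc^2}}s\cdot\frac1{\sqrt{1+2sc^2}}=\frac1s.$$

So $\nu_c$ is Lebesgue measure on $[0,\infty)$.

Let $h$ be continuously differentiable, nonincreasing and compactly supported on $[0,\infty)$. Apply (C.3) to $F(y)=\mathbb Eh(y+c^2\gamma'^2)$ to get

$$\mathbb Eh(Y+c^2\gamma'^2)=\mathbb E\int_0^\infty(-h')(X^2+t)\,\nu_\sigma(dt).$$

With $\nu_c$ in place of $\nu_\sigma$, the right side would be $\mathbb Eh(X^2)$. So it is at most $\mathbb Eh(X^2)$ if $\sigma\le c$ almost surely, and at least $\mathbb Eh(X^2)$ if $\sigma\ge c$ almost surely. Approximating indicators of intervals $[0,t]$ by such $h$ shows that

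$$\sigma\le c\ \text{ a.s.}\ \Rightarrow\ X^2\preceq Y+c^2\gamma^2,\qquad \sigma\ge c\ \text{ a.s.}\ \Rightarrow\ Y+c^2\gamma^2\preceq X^2. \tag{C.6}$$

*Step 5: the minimizer.* By (C.1), $q'(a)$ almost surely exists and is nonzero at every rational $a$. The convex function $q$ therefore has a unique minimizer $w_0$. For each fixed $a$,

$$\mathbb P(w_0>a)=\mathbb P(q'(a)<0)=\mathbb P(aX+\sigma\gamma<0)=\mathbb P(\sigma\gamma/X>a).$$

Hence

$$w_0\overset d=\sigma\gamma/X. \tag{C.7}$$

*Step 6: several variables.* Fix $j<p$ and condition on $g_1,\dots,g_j$. We have $\phi_j(z)=\phi_j(P_jz)$ and

$$\ell|P_jz|\le\phi_j(z)\le L|P_jz|.$$

Thus $\phi_j$ restricts to a gauge with the same constants on $V_j^\perp$, which has dimension $N-j\ge2$. The vectors $P_je$ and $P_jg_{j+1}$ are independent standard Gaussian vectors in this space. Moreover,

$$Y_{j+1}=\min_w\phi_j(e+wg_{j+1})^2.$$

So Steps 1–5 apply with $(X^2,\sigma,Y)=(Y_j,\sigma_j,Y_{j+1})$. Averaging (C.5) and its derivative proves part (i). Averaging (C.6) gives

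$$Y_{j+1}+c_j^2\gamma_j^2\preceq Y_j\preceq Y_{j+1}+L^2\gamma_j^2.$$

Chaining these inequalities over $j$ proves part (ii).

The last coordinate of any minimizer of $\phi(e+Gw)$ minimizes $t\mapsto\phi_{p-1}(e+tg_p)$. By Step 5, that coordinate is almost surely unique and has the law of $\sigma_{p-1}\gamma/\sqrt{Y_{p-1}}$. Permuting the columns of $G$ gives uniqueness of all coordinates.

The law of $G$ is unchanged by right multiplication with an orthogonal matrix. Hence the law of $\hat w$ is rotation invariant. Such a law is determined by one coordinate, through its characteristic function. Therefore $\hat w\overset d=\sigma_{p-1}\Gamma/\sqrt{Y_{p-1}}$.

Finally, $\sigma_{p-1}/\sqrt{Y_{p-1}}=\kappa/|P_{p-1}e|$. By homogeneity, $\kappa$ depends only on $g_1,\dots,g_{p-1}$ and the direction of $P_{p-1}e$. The variable $|P_{p-1}e|^2\sim\chi^2_{N-p+1}$ is independent of these. Euler's identity and the Cauchy–Schwarz inequality give $\kappa\ge1$. The bounds $\sigma_{p-1}\le L$ and $\sqrt{Y_{p-1}}\ge\ell|P_{p-1}e|$ give $\kappa\le L/\ell$. This proves part (iii). □

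## Appendix D. Proof of Proposition 6

Suppose first that $\phi(z)\ge\ell|z|$ for some $\ell>0$. Each $\phi_j$ is then positively homogeneous, $L$-Lipschitz, and bounded below by $\ell|P_jz|$. By Rademacher's theorem, Step 1 of Appendix C remains valid.

In Step 2, the function $F\circ q$ is still locally Lipschitz, vanishes at $\pm\infty$, and has maximum $F(Y)$. Its total variation is therefore at least $2F(Y)$. Hence (C.2) and (C.3) hold with "$\le$" in place of "$=$". This is the direction needed for the first implication in (C.6). Chaining as in Step 6 gives $Y_0\preceq Y_p+L^2\chi^2_p$.

In general, apply this result to $\max\{\phi(z),\ell|z|\}$ with $0<\ell\le L$, and let $\ell\downarrow0$. A decreasing limit commutes with an infimum, so the corresponding variables $Y_0$ and $Y_p$ decrease to those of $\phi$. The stochastic order passes to the limit. □
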